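# On the Least Possible Band Depth of a Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

The band depth ranks the observations in a sample by counting the bands that contain them. We ask how small it can be for all the observations at once. For bands formed by two curves recorded at $d$ instants, we find the exact minimum of the average depth for every $d$ and every sample size. The population minimum is $\frac43\,2^{-2^d}$, against $3^{-d}$ for independent continuous coordinates. The result follows from an exact formula for the least number of monochromatic directed paths with two arcs in a tournament, for any number of colors. It determines, within a factor $3/2$, the worst-case depth of the deepest observation in large samples. It also shows that the corresponding median has worst-case breakdown point of order $2^{-2^d}$ when restricted to the support, whereas the unrestricted median always has breakdown point at least $1/(4^d+2)$. With any fixed larger number of curves per band, the least mean depth is still doubly exponentially small, although we do not find its exact value.

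KEY WORDS: Band Depth; Breakdown Point; Selection Lemma; Ramsey Multiplicity.

## 1. INTRODUCTION

Curves are usually recorded at a finite number $d$ of instants, so that a functional sample is a set of points in $\mathbb R^d$. The band depth of López-Pintado and Romo (2006) orders such a sample by how often each observation lies between others at all the instants, and the deepest observation is taken as the median. The method was proposed with high-dimensional data in mind. It is informative only as long as observations do fall inside the bands of other observations, and it is natural to ask how rarely this can happen.

Distribution-free guarantees are classical for other depths. Some point always has halfspace depth at least $1/(d+1)$, which underlies the robustness of the halfspace median (Donoho and Gasko, 1992), and Bárány (1982) gave a bound of the same kind for simplices. For the band depth, attention has centered on its degeneracy in infinite-dimensional models (Kuelbs and Zinn, 2013; Chakraborty and Chaudhuri, 2014).

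The closest results are combinatorial. By a theorem of de Bruijn (see Kruskal, 1953, and Alon, Füredi and Katchalski, 1985), the largest set in $\mathbb R^d$ with no point in the band of two others has $2^{2^{d-1}}$ elements. Averaging over subsamples then gives a lower bound of order $2^{-3\cdot 2^{d-1}}$ for the mean depth. In the plane our problem amounts to counting monotone triples in a permutation, and Myers (2002) solved it using the formula of Goodman (1959) for triangles in two-colored complete graphs. Dimension $d$ requires $2^{d-1}$ colors. The extensions of Goodman's theorem to three and four colors are computer-assisted (Cummings et al., 2013; Kiem, Pokutta and Spiegel, 2023), and they do not give the right constant here. Finally, Ashok, Rajgopal and Govindarajan (2014) showed that one of any $n$ points in the plane lies in about $n^2/16$ of the rectangles they span, and that this is sharp. They give no corresponding bound for $d\ge3$.

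Our main purpose is to find the least average depth exactly, in every dimension and for every sample size, for bands formed by two curves. The answer exceeds the averaging bound by a doubly exponential factor. We also obtain it when the ways in which two curves may cross are prescribed, and it depends only on how many ways are allowed. To our knowledge, the exact minimum was known only for $d\le 2$.

Section 2 fixes the notation and describes the extremal configuration. The main theorems are in section 3, and section 4 applies them to the median. Bands with more curves are treated in section 5, and section 6 concludes. All proofs are given in the Appendix.

## 2. BANDS AND CROSSING PATTERNS

The band of $y_1,\dots,y_j\in\mathbb R^d$ is the box
$$R(y_1,\dots,y_j)=\{x:\ \min_i y_i(t)\le x(t)\le\max_i y_i(t),\ t=1,\dots,d\}.$$
If $X,X_1,X_2,\dots$ are independent with distribution $P$, the band depth of $x$ is
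$$S_J(x)=S_J(x,P)=\sum_{j=2}^J P\{x\in R(X_1,\dots,X_j)\}.$$
Until section 5 we take $J=2$. For a sample $x_1,\dots,x_n$ with $n\ge2$, the depth $S_{n,2}(x)$ is the proportion of pairs $i<j$ such that $x\in R(x_i,x_j)$.

Let $W$ be the number of pairs $(i,\{j,k\})$, with $i,j,k$ distinct, for which $x_i\in R(x_j,x_k)$. Each observation also belongs to the $n-1$ bands that it helps to form, so
$$\frac1n\sum_{i=1}^nS_{n,2}(x_i)=\frac2n+\frac{2W}{n^2(n-1)}.\tag{1}$$

If $x$ and $y$ differ in every coordinate, their *crossing pattern* is the pair of opposite sign vectors $\pm\operatorname{sgn}(y-x)$. It records between which consecutive instants the two curves change order. There are $2^{d-1}$ patterns.

**Definition 1.** Let $\mathcal E=\{\pm e_1,\dots,\pm e_q\}$ consist of $q\ge1$ distinct patterns, where $e_c\in\{-1,1\}^d$. A sample is *of type $\mathcal E$* if any two of its points differ in every coordinate and have their pattern in $\mathcal E$. A distribution is of type $\mathcal E$ if this holds almost surely for two independent observations.

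We write $N=2^{q-1}$ throughout. The extremal configuration is the classical nested example for de Bruijn's theorem, with its innermost pairs replaced by segments. For $\omega=(\omega_2,\dots,\omega_q)\in\{0,1\}^{q-1}$, put
$$z_\omega=\sum_{c=2}^q2^c\omega_ce_c,\qquad L_\omega=\{z_\omega+se_1:\ 0\le s\le1\}.$$
Let $P_{\mathcal E}$ be the uniform distribution on the union of these $N$ segments.

**Proposition 1.**

*(i)* Let $c$ be the largest index at which $\omega$ and $\omega'$ differ. If $\|x-z_\omega\|_\infty\le1$ and $\|x'-z_{\omega'}\|_\infty\le1$, then $\operatorname{sgn}(x'-x)=(1-2\omega_c)e_c$.

*(ii)* A sample formed by $n_\omega$ distinct points on each $L_\omega$ is of type $\mathcal E$ and has $W=\sum_\omega\binom{n_\omega}3$.

*(iii)* $P_{\mathcal E}$ is of type $\mathcal E$, and $S_2(z_\omega+se_1,P_{\mathcal E})=2s(1-s)/N^2$ for $0\le s\le 1$.

## 3. THE LEAST AVERAGE DEPTH

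### 3.1 Finite Samples

A tournament is a complete graph with a direction on each edge. A sample of type $\mathcal E$ defines a tournament with $q$ colors: draw an arc $i\to j$ of color $c$ when $\operatorname{sgn}(x_j-x_i)=e_c$. Then $x_i\in R(x_j,x_k)$ exactly when $j\to i\to k$ or $k\to i\to j$ is a path in a single color. Thus $W$ counts monochromatic directed paths with two arcs. Our first theorem bounds this count without any geometric assumption.

**Theorem 1.** Let $q\ge1$, $N=2^{q-1}$ and $n=N\ell+r$, where $\ell$ and $r$ are nonnegative integers and $r<N$. Every tournament on $n$ vertices whose arcs are colored with $q$ colors has at least
$$T_q(n)=N\binom\ell3+r\binom\ell2$$
monochromatic directed paths with two arcs.

When there are no such paths, each vertex is a source or a sink in each color. It therefore has a label in $\{0,1\}^q$, and distinct vertices have distinct labels. This is the usual proof that $n\le2^q$. In general we label each vertex with an *affine subspace of even dimension* of $\mathbb F_2^q$, and we bound the overlaps between labels in terms of the degrees.

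The use of subcubes as labels is familiar from Katona and Szemerédi (1967). The normalized indicators of our subspaces are, up to scale, among the minimal vectors of the lattices of Barnes and Wall (1959). We need only an elementary bound on the angles between them, which is proved below.

The bound in Theorem 1 is always attained, and it is attained by points in $\mathbb R^d$.

**Theorem 2.** Let $d\ge1$ and $n\ge2$. Then:

*(i)* For any set $\mathcal E$ of $q$ patterns, the minimum of $\frac1n\sum_iS_{n,2}(x_i)$ over the samples of size $n$ and type $\mathcal E$ is
$$\frac2n+\frac{2\,T_q(n)}{n^2(n-1)}.$$

*(ii)* The minimum over all samples of size $n$ in $\mathbb R^d$, with ties allowed, is given by the same formula with $q=2^{d-1}$.

Since $T_q(n)>0$ if and only if $n>2^q$, part *(ii)* contains de Bruijn's theorem. For $d=2$ it is the result of Myers (2002) on monotone triples.

### 3.2 Population Version

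**Theorem 3.**

*(i)* For any set $\mathcal E$ of $q$ patterns, the minimum of $E\,S_2(X,P)$ over the distributions of type $\mathcal E$ is $\frac43\,4^{-q}$. It is attained by $P_{\mathcal E}$.

*(ii)* Over all distributions on $\mathbb R^d$,
$$\min_P\,P\{X\in R(X_1,X_2)\}=\min_P E\,S_2(X,P)=\frac43\,2^{-2^d}.$$
The infimum over distributions with an everywhere positive density is the same.

Part *(i)* measures the effect of crossings: each additional pattern divides the guaranteed mean depth by exactly four. For curves without ties that change order at most $\kappa$ times, it applies with $q=\sum_{i=0}^{\kappa}\binom{d-1}{i}$. A single crossing already allows mean depth $\frac43 4^{-d}$. For $d\ge2$ this is below the value $3^{-d}$ given by independent continuous coordinates. Table 1 compares independence with the minimum over all distributions.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
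| Independence | $1/3$ | $1/9$ | $1/27$ | $1/81$ | $1/243$ | $1/729$ |
| Minimum | $1/3$ | $1/12$ | $1/192$ | $1/49152$ | $3.1\times10^{-10}$ | $7.2\times10^{-20}$ |

Table 1: *Mean band depth $E\,S_2(X)$ in dimension $d$.*

## 4. CONSEQUENCES FOR THE MEDIAN

The sample median $\widehat m_{n,2}$ is an observation that maximizes $S_{n,2}$. Its worst-case depth in large samples is described by
$$\gamma_d=2^{2^d}\,\liminf_{n\to\infty}\ \min_{x_1,\dots,x_n\in\mathbb R^d}S_{n,2}(\widehat m_{n,2}).$$
Clearly $\gamma_1=2$, and the planar theorem of Ashok, Rajgopal and Govindarajan (2014) says that $\gamma_2=2$. The next result gives the correct order in every dimension. It also shows that the planar constant does not persist.

**Theorem 4.**

*(i)* Every sample of size $n\ge2$ in $\mathbb R^d$ satisfies $S_{n,2}(\widehat m_{n,2})\ge\frac43\,2^{-2^d}$.

*(ii)* $\frac43\le\gamma_d\le2$ for all $d$, and $\gamma_d<2$ for $d\ge3$.

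The double exponential comes from requiring the median to be an observation. Without this requirement, repeated halving, as in the same-type lemma of Bárány and Valtr (1998), gives a much deeper point.

**Proposition 2.** For every distribution on $\mathbb R^d$ there is $x\in\mathbb R^d$ with $S_2(x)\ge2\cdot4^{-d}$. The same holds for $S_{n,2}$ and every sample of size $n\ge2$.

The difference matters for robustness. Call a *restricted median* of $P$ any maximizer of $S_2(\cdot,P)$ on the support of $P$. This is the population analogue of $\widehat m_{n,2}$. Such points exist because the depth is upper semicontinuous and vanishes at infinity.

Let $\widehat\varepsilon(P)$ be the infimum of those $\varepsilon\in(0,1]$ for which the restricted medians of $(1-\varepsilon)P+\varepsilon Q$ are unbounded as the distribution $Q$ varies. Define $\varepsilon^*(P)$ in the same way, using maximizers over $\mathbb R^d$. The passage from depth to breakdown below follows Donoho and Gasko (1992) and Chen (1995).

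**Theorem 5.** Let $d\ge2$ and $N=2^{2^{d-1}-1}$. With $P$ ranging over all distributions on $\mathbb R^d$:

*(i)* $\displaystyle\frac1{6N^2+2}\le\inf_P\widehat\varepsilon(P)\le\frac1{4N(N-1)}$.

*(ii)* $\displaystyle\inf_P\varepsilon^*(P)\ge\frac1{4^d+2}$.

For $d=5$, a contamination smaller than $2.4\times10^{-10}$ can carry the restricted median to infinity. The unrestricted median withstands any contamination below $1/1026$. The first figure is a worst case: when $P$ has full support, the two medians coincide.

## 5. BANDS WITH MORE THAN TWO CURVES

One might hope to avoid the double exponential by increasing $J$. An adaptation of the construction of scrambling orders in Spencer (1971) shows that no fixed $J$ suffices.

**Proposition 3.** Let $J\ge2$ and $h=\lfloor\frac12\exp\{d/(J2^J)\}\rfloor$. Every distribution on $\mathbb R^d$ satisfies $E\,S_J(X)\ge\frac43\,2^{-2^d}$. If $h\ge J$, some distribution with continuous marginals satisfies $S_J(x)\le J^22^{-h}$ throughout its support.

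Hence, for fixed $J$, the quantity $\log\log\{1/\inf_PE\,S_J(X)\}$ is of order $d$ as $d\to\infty$.

## 6. CONCLUSIONS

For bands formed by two curves, we have found the least average depth for every sample size, every dimension and every set of allowed crossing patterns. The population minimum is doubly exponentially small in $d$. So are the worst-case depth of the deepest observation and the worst-case breakdown point of the restricted median. Maximizing over the whole space restores singly exponential guarantees. We have not determined $\gamma_d$ for $d\ge3$, nor the exact least mean depth for $J\ge3$.

## APPENDIX: PROOFS

**Proof of Proposition 1:** *(i)* The difference $x'-x$ equals $2^c(1-2\omega_c)e_c$ plus a vector whose supremum norm is at most $2+\sum_{i=2}^{c-1}2^i=2^c-2$. The first term therefore decides all the signs. This argument does not require the patterns to be distinct.

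*(ii)* Distinct points on the same segment have pattern $\pm e_1$, so the sample is of type $\mathcal E$ by *(i)*. A point $x\in L_\omega$ lies in the band of two other points $y,y'$ of the configuration if and only if $\operatorname{sgn}(y-x)=-\operatorname{sgn}(y'-x)$. For each $c\ge2$, part *(i)* shows that only one of $e_c,-e_c$ occurs as $\operatorname{sgn}(y-x)$. Hence the condition holds exactly when $y,y'\in L_\omega$ and $x$ is the middle point. Each triple on a segment contributes one to $W$.

*(iii)* This follows from the same description, since each segment has probability $1/N$ and there are no atoms. $\square$

**Proof of Theorem 1:** There is nothing to prove when $\ell\le1$, so let $\ell\ge2$. Let $u_c^+(v)$ and $u_c^-(v)$ be the numbers of arcs of color $c$ leaving and entering the vertex $v$. The number of monochromatic paths with two arcs is
$$W=\sum_v\sum_{c=1}^qu_c^+(v)\,u_c^-(v).$$

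An *even flat* is a nonempty affine subspace of $\mathbb F_2^q$ of even dimension, possibly a single point. For an even flat $A$, let $\psi_A=|A|^{-1/2}I_A$. This is a unit vector for the inner product $\langle f,f'\rangle=\sum_{\tau\in\mathbb F_2^q}f(\tau)f'(\tau)$ on real functions. Let $p_c(A)\in\{0,\frac12,1\}$ be the proportion of points $\tau\in A$ with $\tau_c=1$, and put
$$C_v(A)=\sum_{c=1}^q\big[p_c(A)\,u_c^+(v)+(1-p_c(A))\,u_c^-(v)\big].$$
We use three lemmas. All maxima over $A$ are taken over even flats.

**Lemma 1.** For even flats $A,A'$ and every $c$,
$$\langle\psi_A,\psi_{A'}\rangle\le p_c(A)+1-p_c(A').$$

*Proof.* The left side is $|A\cap A'|/\sqrt{|A||A'|}\le1$, so we need only consider the cases in which the right side is $0$ or $\frac12$. If it is $0$, the coordinate $\tau_c$ equals $0$ on $A$ and $1$ on $A'$, and the flats are disjoint.

If it is $\frac12$, then $A\ne A'$. When $|A|=|A'|$, the intersection is empty or is a proper affine subspace of $A$, so it has at most $|A|/2$ points. When the sizes differ, the larger is at least four times the smaller, because both dimensions are even. Then $|A\cap A'|\le\min(|A|,|A'|)\le\frac12\sqrt{|A||A'|}$. $\square$

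**Lemma 2.** If $\xi:\mathbb F_2^q\to\{0,1,2,\dots\}$, then
$$\sum_v\max_A\{\langle\psi_A,\xi\rangle-C_v(A)\}\le\sum_\tau\binom{\xi(\tau)+1}2.$$

*Proof.* Let $A_v$ attain the maximum for $v$. For each arc $v\to w$, apply Lemma 1 to $A_v,A_w$ and the color of that arc. Adding over all arcs gives
$$\sum_{\{v,w\}}\langle\psi_{A_v},\psi_{A_w}\rangle\le\sum_vC_v(A_v),\tag{2}$$
where the first sum runs over unordered pairs of distinct vertices.

For an integer $a\ge0$ and numbers $y_v\in[0,1]$, we have
$$a\sum_vy_v-\sum_{\{v,w\}}y_vy_w\le\binom{a+1}2.\tag{3}$$
Indeed, the left side is affine in each variable, so it suffices to take $y_v\in\{0,1\}$. If $k$ of these numbers are ones, the right side minus the left side equals $(k-a)(k-a-1)/2\ge0$. (This integer inequality is the one behind the bound of Dawson and Sankoff, 1967.)

Apply (3) with $a=\xi(\tau)$ and $y_v=\psi_{A_v}(\tau)$, add over $\tau$, and use (2). $\square$

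For $a=1,\dots,\ell-1$, define $\xi_a(\tau)=a$ if $\tau$ has an even number of ones, and $\xi_a(\tau)=\ell-a$ otherwise.

**Lemma 3.** For every vertex $v$,
$$\sum_{a=1}^{\ell-1}\max_A\{\langle\psi_A,\xi_a\rangle-C_v(A)\}\ge\binom\ell2-\sum_{c=1}^qu_c^+(v)\,u_c^-(v).$$

*Proof.* We omit $v$ and prove the inequality for arbitrary nonnegative integers $u_c^\pm$. Flipping coordinate $c$ of $\mathbb F_2^q$ permutes the even flats, changes $p_c$ into $1-p_c$, and exchanges $\xi_a$ with $\xi_{\ell-a}$. Both sides are therefore unchanged when $u_c^+$ and $u_c^-$ are interchanged, and we may assume that $u_c^-\le u_c^+$ for all $c$.

Put $b_c=\ell-(u_c^+-u_c^-)$ and number the colors so that $\ell\ge b_1\ge\dots\ge b_q$. Then
$$C(A)=\sum_cu_c^-+\sum_cp_c(A)(\ell-b_c).$$
Define
$$H(a)=\max_A\Big\{\langle\psi_A,\xi_a\rangle-\sum_cp_c(A)(\ell-b_c)\Big\}.$$
Since $\sum_{a=1}^{\ell-1}a=\binom\ell2$ and $u_c^+=u_c^-+\ell-b_c$, the assertion is equivalent to
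$$\sum_{a=1}^{\ell-1}(H(a)-a)\ge\sum_cu_c^-\,(b_c-1-u_c^-).$$

Write $y_+=\max(y,0)$ and $g(b)=\sum_{i\ge1}(b-2i)_+$. For any integer $u\ge0$,
$$u(b-1-u)=\sum_{i=1}^u(b-2i)\le g(b),$$
and $g(b)=0$ when $b\le0$. If $k$ denotes the number of positive $b_c$, it is thus enough to prove that
$$\sum_{a=1}^{\ell-1}(H(a)-a)\ge\sum_{c=1}^kg(b_c).\tag{4}$$
Note that $g(b_c)=\sum_{a=1}^{\ell-1}(b_c-2a)_+$, because $b_c\le\ell$. We bound $H$ from below using three kinds of flats.

*Points.* The flat $\{0\}$ gives $H(a)\ge a$, which settles $k=0$. The flat $\{(1,0,\dots,0)\}$ gives $H(a)\ge(\ell-a)-(\ell-b_1)=b_1-a$. Hence
$$H(a)\ge M(a):=\max(a,b_1-a)=\frac{b_1}2+\Big|a-\frac{b_1}2\Big|.$$
As $M(a)-a=(b_1-2a)_+$, we have $\sum_{a=1}^{\ell-1}(M(a)-a)=g(b_1)$. This settles $k=1$.

*Subcubes.* Let $k\ge2$ and let $j$ be the largest even integer not exceeding $k$. Put $\beta=b_1+\dots+b_j$ and $F_i=\{\tau:\tau_c=0\text{ for }c>i\}$. The even flat $F_j$ has $p_c=\frac12$ for $c\le j$ and $p_c=0$ otherwise. Moreover, $\langle\psi_{F_j},\xi_a\rangle=2^{j/2}\ell/2\ge j\ell/2$, since $2^{j/2}\ge j$ for even $j$. It follows that $H(a)\ge\beta/2$, and so
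$$H(a)\ge G(a):=\max(M(a),\beta/2).$$
For $y,y',z\ge0$ we have $(y+y'-z)_+\ge(y-z)_++(y'-z)_+$. Therefore
$$G(a)-M(a)=\Big(\sum_{c=2}^j\frac{b_c}2-\Big|a-\frac{b_1}2\Big|\Big)_+\ge\sum_{c=2}^j\Big(\frac{b_c}2-\Big|a-\frac{b_1}2\Big|\Big)_+.$$
Each term of the last sum vanishes unless $0<a<b_1$, so adding it over $1\le a\le\ell-1$ is the same as adding it over all integers. For each $i\ge1$, two integers $a$ satisfy $i-1<|a-b_1/2|\le i$. Together they contribute at least $(b_c-2i)_+$ to the term of index $c$. Consequently,
$$\sum_{a=1}^{\ell-1}(G(a)-a)\ge\sum_{c=1}^jg(b_c).\tag{5}$$
This proves (4) for even $k$.

*Half subcubes.* It remains to treat $k=j+1\ge3$. The points of $F_k$ with an odd number of ones form a flat $A$ of even dimension $j$. It has $p_c=\frac12$ for $c\le k$ and $p_c=0$ otherwise. Suppose that $a\le b_k/2$, so that $\ell-a\ge\ell/2$. Then
$$\langle\psi_A,\xi_a\rangle=2^{j/2}(\ell-a)\ge j(\ell-a)\ge2(\ell-a)+(j-2)\frac\ell2 .$$
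Subtracting $\sum_cp_c(A)(\ell-b_c)=\frac12\{(j+1)\ell-\beta-b_k\}$ gives
$$H(a)\ge\frac{\ell+\beta-b_k}2+(b_k-2a).$$
The fraction is at least $\beta/2$, because $\ell\ge b_k$. It is also at least $b_1$, because $\ell\ge b_1$ and $\beta-b_k\ge b_1+b_2-b_k\ge b_1$. Since $M(a)=b_1-a$ in this range, the fraction is at least $G(a)$.

Combining this with $H\ge G$, we obtain $H(a)\ge G(a)+(b_k-2a)_+$ for all $a$. Adding over $a$ and using (5) proves (4). $\square$

We now add Lemma 3 over the vertices and apply Lemma 2 to each $\xi_a$:
$$n\binom\ell2-W\le2^{q-1}\sum_{a=1}^{\ell-1}\left[\binom{a+1}2+\binom{\ell-a+1}2\right]=2N\binom{\ell+1}3.$$
Since $n=N\ell+r$ and $\ell\binom\ell2-2\binom{\ell+1}3=\binom\ell3$, this is $W\ge T_q(n)$. $\square$

**Proof of Theorem 2:** *(i)* Theorem 1, applied to the tournament of section 3.1, gives $W\ge T_q(n)$. Now place $\ell+1$ distinct points on $r$ of the segments $L_\omega$, and $\ell$ on each of the others. By Proposition 1,
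$$W=r\binom{\ell+1}3+(N-r)\binom\ell3=T_q(n).$$
The conclusion follows from (1).

*(ii)* In each coordinate, replace the values by their ranks, breaking ties by the index of the observation. The new sample is of type $\mathcal E$, where $\mathcal E$ contains all $2^{d-1}$ patterns. If a point of the new sample lies in the band of two others, the same is true of the original points, because bands are closed. Thus $W$ has not increased, and the lower bound follows from *(i)*. The example in *(i)* attains it. $\square$

**Proof of Theorem 3:** For a random sample from $P$, we have $EW=3\binom n3E\,S_2(X)$. By Theorem 2, $W\ge T_q(n)$ almost surely, with $q=2^{d-1}$ in case *(ii)*. Since $T_q(n)/\binom n3\to N^{-2}$, it follows that
$$E\,S_2(X)\ge\frac1{3N^2}=\frac43\,4^{-q}.$$
For $P_{\mathcal E}$, Proposition 1 gives $E\,S_2(X)=N^{-2}\int_0^12s(1-s)\,ds=1/(3N^2)$.

Finally, add independent vectors $\delta Z,\delta Z_1,\delta Z_2$, with $Z,Z_1,Z_2$ standard Gaussian, to three independent observations from $P_{\mathcal E}$. The perturbed distribution has a positive density. The original observations almost surely have no ties, so the indicator that the first lies in the band of the other two is unchanged for all sufficiently small $\delta$. Dominated convergence gives the last assertion. $\square$

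**Proof of Theorem 4:** Let $\mathcal E$ contain all $q=2^{d-1}$ patterns.

*(i)* For integers $y\ge0$ we have $\binom y3\ge(y-2)_+^3/6$. By convexity, $T_q(n)\ge\frac N6(n/N-2)_+^3$. By Theorem 2, the average depth is therefore at least
$$\frac2n+\frac1{3N^2}\Big(1-\frac{2N}n\Big)_+^3\ge\frac2n+\frac1{3N^2}-\frac2{Nn}\ge\frac1{3N^2}.$$
The largest depth is at least the average.

*(ii)* The lower bound is *(i)*. If each $L_\omega$ carries $\ell$ distinct points, every observation lies in at most $\ell^2/4$ bands of other observations. Letting $\ell\to\infty$ bounds the limiting depth by $1/(2N^2)$, so $\gamma_d\le2$.

For $d\ge3$ we modify one segment. Consider the points
$$y_0=(0,0,0),\quad y_1=(1,2,1),\quad y_2=(3,3,2),\quad y_3=(2,1,3),$$
with the last coordinate repeated if $d>3$. Enumerate the patterns so that
$$e_1=\operatorname{sgn}(y_2-y_1),\qquad e_2=\operatorname{sgn}(y_3-y_2),\qquad e_3=\operatorname{sgn}(y_1-y_3).$$
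These three patterns are distinct, and $\operatorname{sgn}(y_i-y_0)=e_1$ for $i=1,2,3$. For $\omega=(1,\dots,1)$, replace $L_\omega$ by the four segments
$$K_i=\{z_\omega+(y_i+se_1)/4:\ 0\le s\le1/2\},\qquad i=0,1,2,3.$$
The sign vectors between distinct $K_i$ are those between the $y_i$, and Proposition 1*(i)* still applies.

Give $K_0,K_1,K_2,K_3$ the weights $w_0=1/1.01$, $w_1=0.24$, $w_2=0.75$ and $w_3=0.02$. Give every other segment weight $2$. The total weight $V$ exceeds $2N$, since $1.01+1/1.01>2$. For $\lambda>0$, put $\lfloor\lambda w\rfloor$ distinct points on each segment of weight $w$.

A point on an unchanged segment lies in at most $\lambda^2$ bands of other points. From each $K_i$, the unchanged segments are seen only in the directions $-e_c$, $c\ge2$, with total weight $2$ for $c=2$ and $4$ for $c=3$. Take a point of $K_i$ having $\lambda\theta$ points of $K_i$ in direction $e_1$, so that $0\le\theta\le w_i$. The number of bands of other points that contain it, divided by $\lambda^2$, is at most
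$$\begin{aligned}
&(1.01+\theta)(w_0-\theta)\le1&&\text{on }K_0,\\
&(0.75+\theta)(w_0+0.24-\theta)\le(1.99/2)^2&&\text{on }K_1,\\
&\theta(w_0+0.99-\theta)+0.02\cdot2\le0.97&&\text{on }K_2,\\
&\theta(w_0+0.02-\theta)+0.24\cdot4\le0.99&&\text{on }K_3.
\end{aligned}$$
All four bounds are at most $1$. As $\lambda\to\infty$ we have $n/\lambda\to V$, so the largest depth is at most $2/V^2+o(1)$. Since $2/V^2<1/(2N^2)$, we conclude that $\gamma_d<2$. $\square$

**Proof of Proposition 2:** Let $x(1)$ be a median of the first coordinate. Dividing the mass at that value if necessary, write $P=\mu_1+\nu_1$, where $\mu_1$ and $\nu_1$ have mass $\frac12$ and lie on opposite closed sides of $x(1)$.

Given measures $\mu_t,\nu_t$ of mass $2^{-t}$, with $t<d$, choose a median of coordinate $t+1$ under each. Let $x(t+1)$ be the smaller of the two, say that of $\mu_t$. Take $\mu_{t+1}\le\mu_t$ concentrated on $\{y:y(t+1)\le x(t+1)\}$ and $\nu_{t+1}\le\nu_t$ concentrated on $\{y:y(t+1)\ge x(t+1)\}$, each with mass $2^{-t-1}$.

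At the end, $x\in R(y,y')$ for $\mu_d\otimes\nu_d$-almost every $(y,y')$. Since $\mu_d+\nu_d\le P$, we have $P\otimes P\ge\mu_d\otimes\nu_d+\nu_d\otimes\mu_d$. Hence $S_2(x)\ge2\cdot4^{-d}$.

For a sample, apply this to the empirical distribution $P_n$. If $\pi=P_n(\{x\})$, then $\pi\le S_{n,2}(x)$, and so
$$S_2(x,P_n)=\frac{n-1}nS_{n,2}(x)+\frac\pi n\le S_{n,2}(x).\qquad\square$$

**Proof of Theorem 5:** Write $P_\varepsilon=(1-\varepsilon)P+\varepsilon Q$. If $S_2(x_0,P)\ge\alpha>0$, then $S_2(x_0,P_\varepsilon)\ge(1-2\varepsilon)\alpha$. On the other hand, every $x$ satisfies
$$S_2(x,P_\varepsilon)\le2P\{\|X\|_\infty\ge\|x\|_\infty\}+2\varepsilon.$$
If $\varepsilon<\alpha/(2+2\alpha)$, all points at least as deep as $x_0$ therefore lie in a bounded set that does not depend on $Q$.

By Theorem 3, we may take $\alpha=1/(3N^2)$ with $x_0$ in the support of $P$, and hence in that of $P_\varepsilon$. This gives the lower bound in *(i)*. Taking $\alpha=2\cdot4^{-d}$ from Proposition 2 gives *(ii)*.

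For the upper bound in *(i)*, let $P=P_{\mathcal E}$ with all patterns allowed, and let $\varepsilon=1/\{4N(N-1)\}$. Let $Q$ be the point mass at $z=\lambda e_1$, with $\lambda$ so large that $\operatorname{sgn}(z-x)=e_1$ for every $x$ in the support of $P$. For such $x$, the event $x\in R(X,z)$ forces $X$ to lie on the same segment as $x$, so it has probability at most $1/N$. Therefore
$$S_2(x,P_\varepsilon)\le\frac{(1-\varepsilon)^2}{2N^2}+\frac{2\varepsilon(1-\varepsilon)}N\le2\varepsilon(1-\varepsilon)<1-(1-\varepsilon)^2\le S_2(z,P_\varepsilon).$$
Thus $z$ is the only restricted median, and $\lambda$ can be arbitrarily large. $\square$

**Proof of Proposition 3:** The lower bound follows from $S_J\ge S_2$ and Theorem 3.

For the example, choose $e_2,\dots,e_{h+1}$ independently and uniformly from $\{-1,1\}^d$. The probability that some $J$ of them fail to show some prescribed list of $J$ signs in any coordinate is at most
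$$\binom hJ2^J(1-2^{-J})^d<(2h)^J\exp(-d/2^J)\le1.$$
Fix a choice with no such failure. Take any sign vector $e_1$, put $q=h+1$, and let $P$ be uniform on the $2^h$ segments $L_\omega$. Its marginals are continuous.

Let $x\in L_\omega$, and let $y_1,\dots,y_j$, with $j\le J$, lie on other segments. By Proposition 1*(i)*, each $\operatorname{sgn}(y_i-x)$ equals $(1-2\omega_c)e_c$ for some $c\ge2$. At most $J$ indices $c$ occur, so there is a coordinate in which all these signs are positive. Hence $x\notin R(y_1,\dots,y_j)$.

A band of $j$ observations can therefore contain $x$ only if one of them lies on $L_\omega$, which has probability at most $j2^{-h}$. Adding over $j=2,\dots,J$ gives $S_J(x)\le J^22^{-h}$. $\square$

## REFERENCES

Alon, N., Füredi, Z. and Katchalski, M. (1985), Separating pairs of points by standard boxes, *European Journal of Combinatorics*, **6**, 205-210.

Ashok, P., Rajgopal, N. and Govindarajan, S. (2014), Selection lemmas for various geometric objects, arXiv:1401.0443.

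Bárány, I. (1982), A generalization of Carathéodory's theorem, *Discrete Mathematics*, **40**, 141-152.

Bárány, I. and Valtr, P. (1998), A positive fraction Erdős-Szekeres theorem, *Discrete and Computational Geometry*, **19**, 335-342.

Barnes, E.S. and Wall, G.E. (1959), Some extreme forms defined in terms of Abelian groups, *Journal of the Australian Mathematical Society*, **1**, 47-63.

Chakraborty, A. and Chaudhuri, P. (2014), On data depth in infinite dimensional spaces, *Annals of the Institute of Statistical Mathematics*, **66**, 303-324.

Chen, Z. (1995), Bounds for the breakdown point of the simplicial median, *Journal of Multivariate Analysis*, **55**, 1-13.

Cummings, J., Král', D., Pfender, F., Sperfeld, K., Treglown, A. and Young, M. (2013), Monochromatic triangles in three-coloured graphs, *Journal of Combinatorial Theory B*, **103**, 489-503.

Dawson, D.A. and Sankoff, D. (1967), An inequality for probabilities, *Proceedings of the American Mathematical Society*, **18**, 504-507.

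Donoho, D.L. and Gasko, M. (1992), Breakdown properties of location estimates based on halfspace depth and projected outlyingness, *The Annals of Statistics*, **20**, 1803-1827.

Goodman, A.W. (1959), On sets of acquaintances and strangers at any party, *American Mathematical Monthly*, **66**, 778-783.

Katona, G. and Szemerédi, E. (1967), On a problem of graph theory, *Studia Scientiarum Mathematicarum Hungarica*, **2**, 23-28.

Kiem, A., Pokutta, S. and Spiegel, C. (2023), The four-color Ramsey multiplicity of triangles, arXiv preprint.

Kruskal, J.B. (1953), Monotonic subsequences, *Proceedings of the American Mathematical Society*, **4**, 264-274.

Kuelbs, J. and Zinn, J. (2013), Concerns with functional depth, arXiv:1310.0045.

López-Pintado, S. and Romo, J. (2006), On the concept of depth for functional data, Working Paper 06-30, Universidad Carlos III de Madrid.

Myers, J.S. (2002), The minimum number of monotone subsequences, *Electronic Journal of Combinatorics*, **9**(2), R4.

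Spencer, J. (1971), Minimal scrambling sets of simple orders, *Acta Mathematica Academiae Scientiarum Hungaricae*, **22**, 349-353.
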